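# Teaching Memoryless Randomized Learners Is Hard in VC-Dimension One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balbach and Zeugmann proved that computing the optimal teaching time of a memoryless randomized learner without feedback is $\mathcal{NP}$-hard. This paper determines how simple a concept class can be while the problem stays hard.

First, $\mathcal{NP}$-hardness is established for classes $\mathcal C$ of VC-dimension one, even if a relative error of $|\mathcal C|^{-\delta}$ is tolerated, for any fixed $\delta>0$. Second, an efficient polynomial time approximation scheme is given for these classes. Third, no polynomial time approximation scheme exists in VC-dimension two unless $\mathcal P=\mathcal{NP}$. Finally, the problem is shown to be $\mathcal{NP}$-hard if every example contradicts at most two concepts, and also if the target has teaching dimension two. None of the three parameter bounds for $\mathcal{NP}$-hardness can be lowered unless $\mathcal P=\mathcal{NP}$.

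## 1 Introduction

In algorithmic teaching, a teacher who knows a target concept selects examples in order to lead a learner to it. The classical measure of the effort needed is the teaching dimension of Shinohara and Miyano [15] and Goldman and Kearns [10]. It depends neither on the order of the examples nor on the learner's memory.

Balbach and Zeugmann [3, 4] proposed a model in which both matter. Their memoryless learner keeps its hypothesis until an example contradicts it, and then draws a random concept consistent with that example. The case in which the teacher cannot see the hypotheses is treated in [2]. The main result there (Theorem 12) is that the optimal expected teaching time is $\mathcal{NP}$-hard to compute. We know of no published strengthening of it.

That proof encodes an exact cover problem. It uses classes of VC-dimension two, examples contradicting three concepts each, and targets of unbounded teaching dimension. On these instances it is already hard to find a smallest teaching set. So the proof does not tell whether the randomized learner is a source of difficulty in its own right.

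We show that it is. The problem remains $\mathcal{NP}$-hard in VC-dimension one (Sect. 4). For such classes it is obvious which examples to use, and all the difficulty lies in their order. The hardness extends to inverse polynomial relative errors. On the other hand, every constant relative error is achievable in polynomial time, and VC-dimension one is the largest for which this holds unless $\mathcal P=\mathcal{NP}$ (Sect. 5). We also lower the other two parameters to their least nontrivial values (Sect. 6). In each of the three $\mathcal{NP}$-hard cases a smallest teaching set can be found in polynomial time. The decidability question raised in [2] is not addressed here.

Our proofs regard teaching as scheduling (Sect. 3) and borrow several ideas from that field. Frequencies proportional to square roots of weights are classical in broadcast scheduling (cf. Ammar and Wong [1]). Hardness proofs for periodic schedules by partition problems were given by Gallego *et al.* [7] and by Kenyon and Schabanel [12]. Kenyon *et al.* [13] obtain an approximation scheme by treating a few frequent items exhaustively and the others in rounded groups. Staggering items of equal period according to their weights is Homer's rule from inventory theory (cf. [11]). These results do not apply directly, since the progress made in a round of teaching depends on the whole history. In the hardness proof we control this dependence by a quadratic potential.

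## 2 Preliminaries

### 2.1 Notations

We write $[a,b]=\{a,\dots,b\}$ for ranges of integer indices. A *concept class* $\mathcal C\subseteq 2^X$ over a finite set $X$ is given by its incidence matrix. We fix a *target* $c^*\in\mathcal C$ and put $n=|\mathcal C|$. All examples are labeled according to $c^*$, so we identify them with instances. An example $z$ *excludes* the concepts that disagree with $c^*$ on $z$. They form the set $S(z)$, and $\mathcal C(z)=\mathcal C\setminus S(z)$.

A *teaching set* is a set of examples that together exclude all concepts except $c^*$. Its least size is the *teaching dimension* of $c^*$. The *VC-dimension* of $\mathcal C$ is the largest size of a set $Y\subseteq X$ with $\{c\cap Y\mid c\in\mathcal C\}=2^Y$.

### 2.2 The Teaching Model

We use the model of [2].

**The Learner.** In round $1$ the learner receives $z_1$ and draws $h_1$ uniformly from $\mathcal C(z_1)$. In round $t>1$ it keeps its hypothesis if $h_{t-1}\in\mathcal C(z_t)$. Otherwise it draws $h_t$ uniformly from $\mathcal C(z_t)$. In particular, it never leaves the target.

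**The Teacher.** A teacher is an infinite sequence $T=(z_1,z_2,\dots)$. Let $p_0=1$, and for $t\ge1$ let $p_t=\Pr[h_t\ne c^*]$ and $u_t=p_{t-1}-p_t$.

**Definition 1.** *The* teaching time *of $T$ is the expected number of rounds until the target is reached, that is, $E_T=\sum_{t\ge0}p_t$. The* optimal teaching time *is $E=E(c^*,\mathcal C)=\inf_T E_T$.*

The infimum is finite and attained [2, Sect. 3]. If $E_T<\infty$, then $p_t\to0$ and $\sum_t u_t=1$.

## 3 Teaching as Scheduling

For $c\neq c^*$ let $l_t(c)$ be the last round $s\le t$ with $c\in S(z_s)$, or $0$ if there is none. Let $H(s,t)$ be the number of concepts other than $c^*$ that none of $z_s,\dots,z_t$ excludes, and let $R_s=\sum_{t\ge s}H(s,t)$. Up to the additive constant $n-1$, this is the min-sum set cover cost [6] of $z_s,z_{s+1},\dots$

**Lemma 2.** *For every teacher and all $t\ge1$,*
$$\sum_{c\ne c^*}\bigl(p_{l_t(c)}-p_t\bigr)=p_t. \tag{1}$$
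*If $E_T<\infty$, then*
$$E_T=1+\sum_{s:\,u_s>0}u_sR_s. \tag{2}$$

*Proof.* In round $s$, every concept in $\mathcal C(z_s)$ gains as much probability as the target, namely $u_s$. All other concepts drop to probability $0$. Hence $\Pr[h_t=c]=\sum_{l_t(c)<s\le t}u_s=p_{l_t(c)}-p_t$. Summing over $c\neq c^*$ gives (1) and also $p_t=\sum_{s\le t}u_sH(s,t)$. Summing the latter over $t$ gives (2). □

Upper bounds will be obtained from an artificial clock. Given times $0=\tau_0\le\tau_1\le\cdots$, the *age* of $c$ after round $t$ is $\tau_t-\tau_{l_t(c)}$.

**Lemma 3.**

(a) *Replacing examples $z$ by examples $z'$ with $S(z')\supseteq S(z)$ does not increase any $p_t$.*

(b) *Let $A,W>0$. Suppose that after every round each age is at most $A$, and the ages of all $c\ne c^*$ sum to at most $W$. Then $p_t\le\exp(-\tau_t/(W+A))$.*

*Proof.* Let $p'_0=1$ and suppose $\sum_{c\ne c^*}(p'_{l_t(c)}-p'_t)\le p'_t$ for all $t\ge1$. This says
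$$|\mathcal C(z_t)|\,p'_t\ \ge\sum_{c\in\mathcal C(z_t)\setminus\{c^*\}}p'_{l_t(c)},$$
where all indices on the right are less than $t$. By (1), the sequence $p$ satisfies this with equality. So $p_t\le p'_t$ by induction.

For (a), take the old probabilities as $p'$. They are nonincreasing, and the replacement can only increase $l_t(c)$. For (b), take $p'_t=\exp(-\tau_t/(W+A))$ and use $e^{x/(W+A)}-1\le x/(W+A-x)\le x/W$ for $0\le x\le A$. □

Now let $\mathcal C$ have VC-dimension one. Any two sets $S(z),S(z')$ are nested or disjoint, because otherwise $c^*$ and three further concepts would shatter $\{z,z'\}$. Thus the maximal sets $S(z)$ partition $\mathcal C\setminus\{c^*\}$. We call them *groups*. By Lemma 3(a), we may assume that the example of round $t$ excludes exactly one group $i_t$. We say that this round *serves* $i_t$.

Let $w_i$ be the size of group $i$ and $q_i=w_i/n$. Put $v_i(t)=p_{l_t(c)}$ for $c$ in group $i$, and define
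$$\bar p_t=\sum_i q_iv_i(t),\qquad L_t=v_{i_t}(t-1)-v_{i_t}(t),\qquad \Phi_t=\bar p_t^{\,2}+\sum_i w_i\bigl(v_i(t)-\bar p_t\bigr)^2 .$$
By (1) we have $\bar p_t=p_t$ for $t\geq1$, while $\bar p_0=\Phi_0=1-1/n$. Note that $v_i(t)\ge\bar p_t$.

**Lemma 4.** *For all $t\ge0$,*
$$\sum_i w_i\bigl(v_i(t)-\bar p_t\bigr)=\bar p_t. \tag{3}$$
*For $t\ge1$ and $i=i_t$,*
$$\bar p_{t-1}-\bar p_t=q_iL_t\le\frac{\bar p_{t-1}}{n-w_i}, \tag{4}$$
$$\Phi_{t-1}-\Phi_t=w_i(1-q_i)L_t^2. \tag{5}$$

*Proof.* Equation (3) follows from $\sum_iw_i=n-1$. In round $t$ only $v_i$ changes, from $\bar p_t+L_t$ to $\bar p_t$. This gives the equation in (4). It can be rewritten as $(n-w_i)(\bar p_{t-1}-\bar p_t)=w_i(v_i(t-1)-\bar p_{t-1})$, which is at most $\bar p_{t-1}$ by (3).

Finally, $\Phi_t=\sum_jw_jv_j(t)^2-n\bar p_t^{\,2}$. So $\Phi$ decreases by
$$w_i(2\bar p_tL_t+L_t^2)-n(2\bar p_tq_iL_t+q_i^2L_t^2)=w_i(1-q_i)L_t^2.\qquad\square$$

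## 4 Finding Optimal Teachers in VC-Dimension One

**Definition 5** ([2]). *The problem OPT-TEACHING-TIME is specified as follows.*

**Input:** *A class $\mathcal C$, a target $c^*\in\mathcal C$, and a rational threshold.*

**Question:** *Is $E(c^*,\mathcal C)$ at most the threshold?*

We reduce from 3-PARTITION. An instance consists of integers $m\ge2$, $S$ and $s_1,\dots,s_{3m}$ with $S/4<s_j<S/2$ and $\sum_js_j=mS$. It is positive if the $s_j$ can be split into triples of sum $S$. This problem is $\mathcal{NP}$-complete even for numbers written in unary [8].

The reduction creates one large group and many small groups of nearly equal size. The sizes force a good teacher to serve exactly $m+1$ small groups between two services of the large one. The teaching time then reveals whether these blocks can be balanced. Let $d\ge1$ be a fixed integer.

**Input:** An instance of 3-PARTITION in unary.

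1. $r:=m+1$, $\;N:=rm$, $\;P:=m(r+1)$, $\;V:=mP$.
2. $s_j:=0$ for $3m<j\le N$, and $b_j:=rs_j-S$ for $j\in[1,N]$.
3. $B:=3200\,V^3rS$ and $K:=(720B^2V^5)^d$.
4. $\ell_0:=P-r$ and $y_0:=P$. For $j\in[1,N]$, $\;\ell_j:=1+b_j/B$ and $y_j:=V$.
5. $\alpha_i:=\ell_i/y_i$ and $w_i:=K\alpha_i$ for $i\in[0,N]$.
6. $X:=\{(i,l)\mid i\in[0,N],\ l\in[1,w_i]\}$ and $c_{i,l}:=\{(i,1),\dots,(i,l)\}$.
7. **Output** $c^*:=\emptyset$ and $\mathcal C:=\{c^*\}\cup\{c_{i,l}\mid(i,l)\in X\}$.

Since $BV$ divides $K$, the $w_i$ are integers, and the algorithm runs in polynomial time. The class has VC-dimension one, and its groups are the chains $S((i,1))$, of sizes $w_i$. From $\sum_jb_j=0$ we get $m\ell_0+\sum_{j\ge1}\ell_j=m\ell_0+N=V$. Hence $\sum_i\alpha_i=1$ and $n=K+1$.

A set of $r$ indices has $b$-sum $0$ iff it has $s$-sum $S$, and then exactly three of its $s_j$ are nonzero. So the instance is positive iff $[1,N]$ splits into $m$ *blocks* of size $r$ with $b$-sum $0$.

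We need the following quantities:
$$D_i=\ell_i(y_i-\ell_i),\quad D=\frac{mD_0+\sum_{j\ge1}D_j}{P},\quad M=\frac D{2m},\quad F=\frac{KM}m,\quad \kappa=\frac1{72B^2V^3}.$$
The choice of $r$ makes the $D_i$ almost equal. Indeed, $D_0=(m^2+m-1)(m+1)=V-1$. For $j\ge1$ we have $D_j-(V-1)=(\ell_j-1)(V-\ell_j-1)$ and $|\ell_j-1|\le1/(3200V^3)$. As $D$ is a weighted mean of the $D_i$, it follows that
$$\frac V2\le D_i\le V,\qquad |D-D_i|\le\frac1{1600V^2},\qquad K\le F\le \frac{KV}8. \tag{6}$$

**Lemma 6.** *If the instance is positive, then some cyclic teacher has teaching time at most $F+2P$.*

*Proof.* Serve the blocks one after another, each followed by group $0$, and repeat these $P$ rounds forever. Let a round serving $i$ advance the clock by $\ell_i$. Then group $i$ is served exactly once every $y_i$ time units.

First extend this schedule periodically into the past, and let $x_j$ be the age of group $j$. A round serving $i$ adds $\ell_i$ to all ages and then resets $x_i$ from $y_i$ to $0$. Since $\alpha_iy_i=\ell_i$, the sum $\sum_j\alpha_jx_j$ has the same value $M'$ after every round. The sum $\sum_j\alpha_jx_j^2$ changes by
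$$2\ell_iM'+\ell_i^2-\alpha_iy_i^2=2\ell_iM'-D_i.$$
These changes cancel over one cycle. Thus $2VM'=PD$, that is, $M'=M$.

In the actual schedule all ages start at $0$, so they are no larger. Lemma 3(b) therefore applies with $W=KM$ and $A=V$. Since $\tau_t\ge V\lfloor t/P\rfloor$, we obtain
$$E_T\le\frac P{1-e^{-V/(KM+V)}}\le P\Bigl(1+\frac{KM+V}V\Bigr)=F+2P.\qquad\square$$

For the converse, fix any teacher that serves groups and has finite teaching time. Divide the rounds into *windows* $[lP+1,(l+1)P]$, $l\geq 0$. For $t$ in window $l$ put
$$\sigma_t=\sqrt{\Phi_{lP}}>0,\qquad e_t=\frac{KM\,L_t}{\sigma_t\,y_{i_t}}.$$
Intuitively, $e_t=1$ means that group $i_t$ is served at exactly the right moment. We show that for a negative instance every window pays for some error.

**Lemma 7.** *If the instance is negative, then every window $I$ satisfies*
$$\sum_{t\in I}\bigl(D_{i_t}(e_t-1)^2+D-D_{i_t}\bigr)\ \ge\ \frac1{72B^2V}\ \ge\ \kappa PD.$$

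*Proof.* The second inequality follows from $P,D\le V$. Let $\eta=\max_{t\in I}|e_t-1|$. If $\eta\ge1/(20V)$, then by (6) the sum is at least $1/(800V)-1/(1600V)$, which suffices. So let $\eta<1/(20V)$.

Let $s<t$ be successive services of a group $i$ within $I$. Then $L_t=\bar p_s-\bar p_t$. Using (4) and $q_jy_j=\ell_jK/(K+1)$, we get
$$y_ie_t=\frac K{K+1}\sum_{s<t'\le t}\ell_{i_{t'}}e_{t'}.$$
Consequently,
$$\Bigl|\sum_{s<t'\le t}\ell_{i_{t'}}-y_i\Bigr|\le V\Bigl(3\eta+\frac2K\Bigr)<\frac14. \tag{7}$$
Replace each $\ell_j$ with $j\ge1$ by $1$. This changes the sum by less than $1/4$ and makes it an integer. The rounded sum therefore equals $y_i$.

For $i=0$, this means that exactly $r$ rounds lie between successive services of group $0$ in $I$. So $I$ contains at most $m$ services of group $0$.

For $i\ge1$, the rounded sum has at most $P-1$ terms, and at most $m$ of them come from group $0$. It is thus at most $P-1+m(\ell_0-1)=V-1<y_i$. Hence no group $i\ge1$ is served twice in $I$.

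Since $|I|=m+N$, the window serves group $0$ exactly $m$ times and every other group exactly once. In particular, $\sum_{t\in I}(D-D_{i_t})=0$.

The services of group $0$ enclose $m-1$ disjoint sets of $r$ indices. If all of them had $b$-sum $0$, then so would the remaining $r$ indices, and the instance would be positive. So for one of them the left side of (7) is at least $1/B$. As $K\ge4BV$, this gives $\eta\ge1/(6BV)$. The sum in the lemma is then at least $V\eta^2/2\ge1/(72B^2V)$. □

The potential $\Phi$ turns these local errors into teaching time.

**Lemma 8.** *If the instance is negative, then $E>(1+\kappa/2)(F+2P)$.*

*Proof.* Take the teacher to be optimal, and let $\Sigma=\sum_{t\ge1}\sigma_t$. We have $w_i\ge K/(2V)$, so (3) gives $v_i(t)-p_t\le2Vp_t/K$. Using (3) once more, $\Phi_t\le(1+2V/K)p_t^2$ for $t\ge1$. Since $\Phi$ is nonincreasing and $\Phi_0\le1$,
$$\Sigma\le P+\sum_{t\ge1}\sqrt{\Phi_t}\le P+(1+2V/K)E. \tag{8}$$

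Each $v_i$ decreases from $1$ to $0$, so $\sum_{t:\,i_t=i}L_t=1$. Moreover, $\sum_iD_i/y_i=PD/V=2M$. Hence
$$\sum_t\sigma_tD_{i_t}e_t=2KM^2.$$
Next, $D_i/y_i^2=\alpha_i(1-\alpha_i)\le w_i(1-q_i)/K$. By (5),
$$\sum_t\sigma_tD_{i_t}e_t^2\le KM^2\sum_{l\ge0}\frac{\Phi_{lP}-\Phi_{(l+1)P}}{\sqrt{\Phi_{lP}}}\le2KM^2\sqrt{\Phi_0}\le2KM^2.$$

Multiply the inequality of Lemma 7 by the value of $\sigma_t$ in its window, and sum over all windows. This yields
$$\kappa D\Sigma\le\sum_t\sigma_t\bigl(D_{i_t}e_t^2-2D_{i_t}e_t+D\bigr)\le D\Sigma-2KM^2=D(\Sigma-F).$$
So $\Sigma\ge(1+\kappa)F$. By (6) and (8),
$$E\ge(1+\kappa)F-P-4VF/K\ge(1+\kappa)F-V^2.$$
The claim follows, because $\kappa F/2\ge\kappa K/2\ge5V^2>V^2+3P$. □

We can now prove the main result.

**Theorem 9.** *OPT-TEACHING-TIME is $\mathcal{NP}$-hard for classes of VC-dimension one. For every fixed $\delta>0$, it is even $\mathcal{NP}$-hard to approximate $E(c^*,\mathcal C)$ within a factor of $1+|\mathcal C|^{-\delta}$ for these classes.*

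*Proof.* Use the threshold $F+2P$ and Lemmas 6 and 8. If $d\ge1/\delta$, then $n^{-\delta}<1/(720B^2V^5)<\kappa/10$, which is well below the relative gap $\kappa/2$. □

The teacher in Lemma 6 is cyclic. Hence the hardness of optimizing over cyclic teachers [2, Corollary 17] also holds in VC-dimension one.

*Remark.* The hard classes are classes of decision stumps. Place the instance $(i,l)$ at distance $w_i+1-l$ from the origin on the $i$th positive coordinate axis of $\mathbb R^{N+1}$. Then $\mathcal C$ consists of all sets $\{x\in X\mid x_i>\theta\}$ with $\theta\ge0$.

## 5 Approximating Optimal Teachers

The approximation algorithm in [2, Fact 13] is an inefficient exhaustive search. In VC-dimension one we replace it by a scheme that is polynomial for each fixed precision. Thus the vanishing gap in Theorem 9 is unavoidable unless $\mathcal P=\mathcal{NP}$.

### 5.1 The Algorithm

Let the groups have sizes $w_1\ge\dots\ge w_k$. We assume $k\ge2$, since otherwise $E=1$. Put $Q=n-w_1$. Then $k\le Q$. Also $E\ge Q$, because every example is consistent with at least $Q$ concepts. Let $\varepsilon$ be the reciprocal of a sufficiently large integer, and put $J_1=\lceil\varepsilon^{-2}\exp(3\varepsilon^{-4})\rceil$. All constants in $O(\cdot)$ are absolute.

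From any hypothesis, serving the groups in round robin order takes expected time at most $U=\min(n^2,2Q^3)$. For the first bound, every $k$ rounds succeed with probability at least $1/n$. For the second, a new draw caused by a group $j\ne1$ hits $c^*$ or group $1$ with probability at least $(w_1+1)/n\ge1/Q$. A new draw caused by group $1$ hits $c^*$ with probability $1/Q$. So every $2k$ rounds succeed with probability at least $1/Q^2$.

Let $N_0=U/\varepsilon$. The *score* of a teacher is $\sum_{t<N_0}p_t+Up_{N_0}$, which can be computed exactly from (1). It bounds the teaching time of the teacher that switches to round robin after $N_0$ rounds. It is at most $(1+\varepsilon)E_T$, since $N_0p_{N_0}\le E_T$.

A *candidate* is specified by:

- integers $\lambda\in[1,n^2]$, $J\in[1,J_1]$ and $\Delta\in[1,J_1/\varepsilon^3]$;
- a nonempty list of at most $4\Delta$ pairs $(j,z)$ with $j\le\min(J,k)$, whose *positions* $z$ are nondecreasing multiples of $\varepsilon$ between $0$ and $\Delta$.

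Put $a_j=w_j/\lambda$. Call the groups $j\le J$ *heavy* and the others *light*. For a light group $j$, let $e_j\ge0$ be the least integer with $\Delta(1+\varepsilon)^{e_j}\ge\sqrt{2/a_j}$, and let $\pi_j=\Delta\lceil(1+\varepsilon)^{e_j}\rceil$. Light groups with the same $e_j$ form a *bundle*. For $j$ in a bundle $G$ put
$$\varphi_j=\pi_j\sum_{i\in G,\ i\le j}a_i\Big/\sum_{i\in G}a_i .$$

For each $l\ge0$, create an entry $(j,\varphi_j+l\pi_j)$ for every light $j$, and a copy of the list with positions shifted by $l\Delta$. The candidate teacher serves the entries in order of position. In case of a tie, light entries come first and heavy entries keep their order.

**Input:** A class of VC-dimension one, a target, and $\varepsilon$.

1. If $Q\le J_1/\varepsilon^5$, score all sequences of $N_0$ groups.
2. Otherwise, score all candidates.
3. **Output** the least score and the first $N_0$ rounds of a teacher attaining it.

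### 5.2 Existence of a Good Candidate

Assume $Q>J_1/\varepsilon^5$. Fix an optimal teacher, and let $\lambda=\lceil E\rceil$ and $a_j=w_j/\lambda$. This teacher never serves a group twice in a row, since a repetition has no effect. Hence $\bar p_t$ decreases strictly. We shall cut out a short piece of its schedule and repeat it.

Divide the rounds into *phases*, each ending as soon as $\bar p$ has dropped to at most $1-\varepsilon$ times its value at the start of the phase. Suppose a phase has $N$ rounds and takes $\bar p$ from $p$ to $p'$. By (4), $p'\ge(1-2\varepsilon)p$. Over all phases, the products $Np'$ sum to at most $\lambda$, and the differences $p-p'$ sum to $1-1/n$. So we can fix a phase with
$$N\le(1+O(\varepsilon))\Theta,\qquad\text{where }\Theta=\lambda(p-p')/p\ge\varepsilon\lambda.$$

Assign to a probability $y$ the time $\lambda(p-y)/p$. Round $t$ occupies the left-open interval between the times of $\bar p_{t-1}$ and $\bar p_t$, so the phase occupies $(0,\Theta]$. For $\tau$ in round $t$, let $i(\tau)=i_t$, and let $s_j(\tau)$ be the time of $v_j(t)$. For an integer $J\ge\varepsilon^{-2}$ define
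$$b(\tau)=1-\sum_{j>J}a_j\bigl(\tau-s_j(\tau)\bigr),\qquad \Lambda=\sum_{j>J}\sqrt{2a_j}.$$
By (3), $\sum_ja_j(\tau-s_j(\tau))\le1$ at the end of each round, with nonnegative terms. Since $\tau$ is at most the end of its round,
$$b(\tau)\ \ge\sum_{j\le J,\ j\ne i(\tau)}a_j\bigl(\tau-s_j(\tau)\bigr)\ \ge\ 0. \tag{9}$$
Thus $b$ is a budget for the weighted ages of the heavy groups. The *cost* of an interval is the integral of $b$ over it plus the number of rounds that end in it and serve heavy groups.

**Lemma 10.** *For every $J\ge\varepsilon^{-2}$ we have $b\le2$ and $\Lambda\le3$, and the cost of $(0,\Theta]$ is at most $(2-\Lambda+O(\varepsilon))\Theta$.*

*Proof.* Let $j$ be light, so that $n-w_j\ge Jw_j$. By (4), a round serving $j$ has length at most $\lambda/(n-w_j)$. During such a round, $a_j(\tau-s_j(\tau))\ge-1/J$. Hence
$$b(\tau)\le1+\frac1J-\sum_{j>J,\ j\ne i(\tau)}a_j\bigl(\tau-s_j(\tau)\bigr)\le2. \tag{10}$$

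By (3), $v_j\le2p$ at the start of the phase. So by (4) the $N_j$ rounds of the phase that serve $j$ have total length at most $2\lambda q_j\le2\lambda/J\le2\varepsilon\Theta$. The remaining time consists of at most $N_j+1$ intervals. On each of them, $\tau-s_j(\tau)$ is at least the distance from the left end. Therefore
$$N_j+a_j\int_{i(\tau)\ne j}\bigl(\tau-s_j(\tau)\bigr)\,d\tau\ \ge\ N_j+\frac{a_j(1-2\varepsilon)^2\Theta^2}{2(N_j+1)}\ \ge\ (1-2\varepsilon)\sqrt{2a_j}\,\Theta-1.$$
This is at least $(1-3\varepsilon)\sqrt{2a_j}\,\Theta$, because $\varepsilon\sqrt{2a_j}\,\Theta\ge\varepsilon^2\sqrt\lambda\ge1$.

Summing over $j$ and using (10), we find that the cost is at most $N+(1+1/J)\Theta-(1-3\varepsilon)\Lambda\Theta$. Since the cost is nonnegative, $\Lambda\le3$, and the bound follows. □

There is a $J\in[\varepsilon^{-2},J_1]$ with $J\sqrt{2a_{J+1}}\le\varepsilon^4$, where $a_j=0$ for $j>k$. Otherwise the harmonic series would give $\sum_{j>\varepsilon^{-2}}\sqrt{2a_j}>3$, contrary to Lemma 10. Fix such a $J$.

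**Lemma 11.** *There are $\alpha>0$ and an integer $\Delta\in[J/\varepsilon,J/\varepsilon^3]$ such that $(\alpha,\alpha+\Delta]\subseteq(0,\Theta]$ has cost at most $(2-\Lambda+O(\varepsilon))\Delta$, and $|b(\alpha+\Delta)-b(\alpha)|\le\varepsilon$.*

*Proof.* Cut the phase into pieces of length $J/\varepsilon^3\le\varepsilon\Theta$. Discard the first piece and the incomplete last one. By Lemma 10, some remaining piece has cost at most $2-\Lambda+O(\varepsilon)$ per unit length.

Cut this piece into $\varepsilon^{-2}$ cells of length $J/\varepsilon$, and color each endpoint $\tau$ by $\lfloor b(\tau)/\varepsilon\rfloor$. There are at most $2/\varepsilon+1$ colors. Starting on the left, jump to the last endpoint of the current color, skip one cell, and repeat. At most $2/\varepsilon$ cells are skipped, so the jumps cover a fraction at least $1-2\varepsilon$ of the piece. Since costs are nonnegative, one jump of positive length is as required. □

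**Lemma 12.** *Some candidate has teaching time at most $(1+O(\varepsilon))E$.*

*Proof.* Shift time so that $\alpha=0$. Let $f\Delta$ be the number of heavy rounds ending in $(0,\Delta]$, and let $\bar b$ be the mean of $b$ there. By Lemma 11 and the choice of $J$,
$$f+\bar b+\Lambda\le2+O(\varepsilon),\qquad \sqrt{2/a_j}\ge\Delta/\varepsilon\quad\text{for light } j. \tag{11}$$
We define the candidate, equip it with a clock, bound its ages, and count its rounds.

*The candidate.* Let $a=\sum_{j>J}a_j\le Q/\lambda\le1$. Let $Z(\tau)=\sum_{j>J}a_js_j(\tau)/a$, or $Z=0$ if $a=0$. Then $Z$ is nondecreasing, and $b(\tau)=b(0)+a(Z(\tau)-Z(0)-\tau)$.

For $0<\tau\le\Delta$, let $\zeta(\tau)$ be $\min(\Delta,Z(\tau)-Z(0))$ rounded down to a multiple of $\varepsilon$. Extend $\zeta$ to a nondecreasing function on $\mathbb R$ by $\zeta(\tau+\Delta)=\zeta(\tau)+\Delta$. Since $a(Z(\Delta)-Z(0)-\Delta)=b(\Delta)-b(0)\le\varepsilon$, we have
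$$b(\tau)-2\varepsilon\le b(0)+a(\zeta(\tau)-\tau)\le b(\tau)\qquad(0<\tau\le\Delta). \tag{12}$$

The *marks* are the ends of rounds in $(0,\Delta]$, the point $\Delta$, and their translates by multiples of $\Delta$. The function $\zeta$ is constant on each left-open interval between consecutive marks. Go through the marks $\tau\in(0,\Delta]$ in increasing order, and put $(i(\tau),\zeta(\tau))$ on the list whenever $i(\tau)$ is heavy. Then append $(j,\zeta(\Delta))$ for every heavy $j$. The list has at most $f\Delta+1+J\le(f+2\varepsilon)\Delta\le4\Delta$ entries. Together with $\lambda,J,\Delta$ it specifies a candidate $T$.

*The clock.* An entry coming from a mark gets that mark as its time, and the appended entries get time $\Delta$. In the $l$th copy of the list, $l\Delta$ is added. A light entry at position $z$ gets time
$$\theta(z)=\max\{\tau\mid\zeta(\tau)<z\},$$
which is a mark. We have $\theta(z)<\tau$ iff $z\le\zeta(\tau)$, so the times are nondecreasing along $T$. Furthermore, $\theta(z+\Delta)=\theta(z)+\Delta$, and $0\le\theta(z)\le\Delta$ for $0<z\le\Delta$.

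Let $\omega$ be the mean of the periodic function $\zeta(\tau)-\tau$. Computing the area of $\{(\tau,z)\in(0,\Delta]^2\mid\zeta(\tau)<z\}$ in two ways gives $\int_0^\Delta\theta=\Delta^2-\int_0^\Delta\zeta$. Hence $\theta(z)-z$ has mean $-\omega$.

*The ages.* At time $0$ all ages vanish. Consider the ages $x_j$ after a round of $T$ with time $\tau=\tau'+l\Delta$, where $0<\tau'\le\Delta$.

If $i(\tau')$ is heavy, it is the first group served at time $\tau$, so its age is $0$. Every other heavy group $j$ had age $0$ at time $l\Delta$. If $s_j(\tau')>0$, it was served again at time $s_j(\tau')+l\Delta<\tau$. By (9),
$$\sum_{j\le J}a_jx_j\le b(\tau'). \tag{13}$$

Now take a bundle $G$ with period $\pi$, and put $a_G=\sum_{j\in G}a_j$. For $j\in G$, let $z_j$ be the point of $\varphi_j+\pi\mathbb Z$ in $I=(\zeta(\tau)-\pi,\zeta(\tau)]$. Put $\psi(z)=\tau-\theta(z)$. Then $x_j\le\psi(z_j)$. Indeed, if $z_j>0$, then $j$ was served at time $\theta(z_j)<\tau$, and otherwise $\theta(z_j)\le0$.

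On $I$, the function $\psi$ is nonincreasing, varies by at most $\pi$, and is at most $\pi+\Delta$. Since $\Delta$ divides $\pi$, its mean on $I$ is $\pi/2+\tau-\zeta(\tau)+\omega$. By the choice of the $\varphi_j$, the total weight $a_j$ of the points $z_j$ in any subinterval $I'\subseteq I$ differs from $a_G|I'|/\pi$ by at most $\max_{j\in G}a_j$. Integrating over the superlevel sets of $\psi$ gives
$$\sum_{j\in G}a_jx_j\le a_G\Bigl(\frac\pi2+\tau'-\zeta(\tau')+\omega\Bigr)+\pi\max_{j\in G}a_j .$$

We sum this over the bundles. By (11), $\sqrt{2/a_j}\le\pi_j\le(1+2\varepsilon)\sqrt{2/a_j}$. There are three contributions.

- The terms $a_G\pi/2$ sum to at most $(1+2\varepsilon)\Lambda/2$.
- By (12), $a(\tau'-\zeta(\tau')+\omega)\le\bar b-b(\tau')+2\varepsilon$.
- The term $\pi\max_{j\in G}a_j$ is $O(1/\pi)$. The periods of distinct bundles are bounded below by distinct numbers $\Delta(1+\varepsilon)^e\ge\varepsilon^{-2}$. So these terms sum to $O(\varepsilon)$.

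Together with (13) we get $\sum_jw_jx_j\le\lambda\beta$ after every round, where $\beta=\bar b+\Lambda/2+O(\varepsilon)$. All ages are at most $A=\Delta+\max_j\pi_j=O(\varepsilon\lambda)$, where an empty maximum is $0$. By Lemma 3(b), a round of $T$ with time $\tau$ has failure probability at most $e^{-\tau/\mu}$, where $\mu=\lambda\beta+A$.

*The number of rounds.* At most $(f+2\varepsilon)(\tau+\Delta)$ heavy entries have time at most $\tau$. Since $z\le\theta(z)+\Delta$, a light group $j$ has at most $(\tau+A)/\pi_j$ such entries. Also $\sum_j1/\pi_j\le\Lambda/2$. So at most $\rho(\tau+A)$ rounds have time at most $\tau$, where $\rho=f+2\varepsilon+\Lambda/2$. Therefore
$$E_T\le1+\int_0^\infty\rho(\tau+A)\,e^{-\tau/\mu}\,\frac{d\tau}\mu=1+\rho(\lambda\beta+2A).$$
By (11), $\rho+\beta\le2+O(\varepsilon)$, and hence $\rho\beta\le1+O(\varepsilon)$. Since $\lambda\le E+1$ and $E\ge Q\ge1/\varepsilon$, the lemma follows. □

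**Theorem 13.** *For classes of VC-dimension one, a $(1+\varepsilon)$-approximation of $E(c^*,\mathcal C)$ and a teacher achieving it can be computed in time $2^{2^{O(\varepsilon^{-4})}}\cdot\mathrm{poly}(|\mathcal C|,|X|)$.*

*Proof.* The output prefix, continued by round robin, has teaching time at most its score. In Step 1, the prefix of an optimal teacher is among those scored. In Step 2, the candidate of Lemma 12 is. So the least score lies between $E$ and $(1+O(\varepsilon))E$, and it remains to rescale $\varepsilon$. In either step, at most $n^2\,2^{2^{O(\varepsilon^{-4})}}$ teachers are scored, each over at most $n^2/\varepsilon$ rounds. □

### 5.3 VC-Dimension Two

Theorem 13 does not extend to the next dimension. This follows from the reduction in [2], Lemma 2, and a theorem of Petrank [14]. That theorem provides a constant $0<\gamma<1$ for which it is $\mathcal{NP}$-hard to distinguish instances of 3-dimensional matching on $3m$ elements that have a perfect matching from those whose matchings all have at most $(1-\gamma)m$ triples.

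**Fact 14.** *For classes of VC-dimension at most two, it is $\mathcal{NP}$-hard to approximate $E$ within some constant factor greater than $1$.*

*Proof.* Besides the target, take one concept for each element. Take one example for each triple and one for each element, excluding exactly the corresponding concepts. Shattering three instances would require an example that excludes four concepts, so the VC-dimension is at most two.

By (2), cycling through a perfect matching gives $E_T=1+\frac32m(m-1)\le\frac32m^2$.

In the other case, at most $(1-\gamma)m$ of any $m$ successive examples exclude three new concepts each. Hence $H(s,s+j-1)\ge\max(3m-3j,\gamma m)$ for $j\in[1,m]$. This exceeds $3m-3j$ by at least $\gamma m/2$ for at least $\gamma m/6$ values of $j$. By (2), $E\ge1+\frac32m(m-1)+\gamma^2m^2/12$. □

**Corollary 15.** *Assume $\mathcal P\ne\mathcal{NP}$ and let $d\ge1$. For classes of VC-dimension at most $d$, the optimal teaching time has no fully polynomial time approximation scheme. It has a polynomial time approximation scheme iff $d=1$.*

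## 6 Further Restrictions

### 6.1 Examples Excluding Two Concepts

If every example excludes at most one concept, then $E=1+\binom{n-1}2$ by [2, Fact 7]. If three are allowed, the problem is hard by [2, Theorem 12]. We settle the remaining case.

**Theorem 16.** *OPT-TEACHING-TIME is $\mathcal{NP}$-hard even if every example excludes at most two concepts.*

*Proof.* Hamiltonicity of connected cubic graphs is $\mathcal{NP}$-complete [9]. Replace one vertex by a $K_4$, attaching its three edges to distinct vertices. This preserves Hamiltonicity in both directions. So we may start from a connected graph with $2g+1\ge9$ vertices and maximum degree at most four.

Let the instances be the edges, and let $c^*=\emptyset$. For each vertex, take the set of its incident edges as a concept. Every example excludes two concepts. We claim that $E\le1+g^2$ iff the graph is Hamiltonian.

We always have $R_s\ge\sum_{j=1}^g(2g+1-2j)=g^2$. Equality holds iff

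(∗) the edges $z_s,\dots,z_{s+g-1}$ are pairwise disjoint, and $z_s,\dots,z_{s+g}$ cover all vertices.

Going around a Hamiltonian cycle and taking every second edge satisfies (∗) for all $s$. By (2), this teacher has teaching time $1+g^2$.

Conversely, let an optimal teacher have teaching time at most $1+g^2$. By (2), (∗) holds whenever $u_s>0$. In that case $z_{s+1}$ excludes a concept of $\mathcal C(z_s)$, so $u_{s+1}>0$. Since $u_1>0$, (∗) holds for all $s$.

Let $o_s$ be the vertex missed by $z_s,\dots,z_{s+g-1}$. The edge $z_{s+g}$ contains $o_s$ and is disjoint from $z_{s+1},\dots,z_{s+g-1}$. So its other end $f_s$ lies in $z_s$, and
$$z_s=\{f_s,o_{s+1}\},\qquad z_{s+g}=\{o_s,f_s\}.$$
Thus $o_s,f_s,o_{s+1},\dots,f_{s+g-1},o_{s+g}$ is a Hamiltonian path, and $\{f_{s+g},o_{s+g+1}\}=\{o_s,f_s\}$.

If $f_{s+g}=o_s$ for some $s$, then the edge $z_{s+2g}=\{o_{s+g},o_s\}$ closes this path to a cycle. Otherwise $f_{s+g}=f_s$ and $o_{s+g+1}=o_s$ for all $s$. Then $f_1$ is adjacent to $o_{1+jg}$ for all $j\in[0,g]$. These indices are distinct modulo $g+1$, so $f_1$ has $g+1\ge5$ neighbors, a contradiction. □

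### 6.2 Teaching Sets of Size Two

A target of teaching dimension one has $E=1$. Again the next value is hard.

**Theorem 17.** *OPT-TEACHING-TIME is $\mathcal{NP}$-hard even if the target has teaching dimension two.*

*Proof.* Start with the class from Theorem 16, and put $K=8g^3$ and $M=2(K+g^2)+1$. Extend it as follows.

- Add an instance $x^*$ that excludes all vertex concepts.
- For each edge $e$, add $K$ concepts that are consistent with $e$ and are excluded by $x^*$ and all other edges.
- Add $M$ concepts that are consistent with $x^*$ and are excluded by all edges.
- To make the new concepts distinct, give each a private instance that excludes only this concept.

Then $x^*$ and any edge form a teaching set, while no single example does. By Lemma 3(a), the private instances may be ignored. We claim that $E\le1+K+g^2$ iff the graph is Hamiltonian.

For a teacher that avoids $x^*$, the new concepts add at least $K$ to each $R_s$, and exactly $K$ if consecutive edges differ. So the previous proof applies to such teachers. It remains to show that
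$$E_T-1-K-g^2=\sum_su_s(R_s-K-g^2)$$
is positive if $x^*$ is used.

A round giving $x^*$ has $R_s\ge M$, so its term is nonnegative. If a run of $x^*$ begins in round $t$, then every wrong hypothesis held at that point is excluded. Hence $u_t=p_{t-1}/(M+1)$, and the term of round $t$ is at least $p_{t-1}/2>0$.

A round giving an edge has a term of at least $-g^2u_s$. This term can be negative only if the round is among the $g$ rounds preceding such a $t$. Since $|\mathcal C(z)|>K$ for all $z$, the $u_s$ of these rounds sum to at most
$$\bigl((1+1/K)^g-1\bigr)p_{t-1}\le2gp_{t-1}/K.$$
So their terms sum to at least $-p_{t-1}/4$, and the total is positive. □

**Conclusion.** Optimal teaching of memoryless randomized learners without feedback is $\mathcal{NP}$-hard at the first nontrivial value of the VC-dimension, of the number of concepts excluded by an example, and of the teaching dimension. Unless $\mathcal P=\mathcal{NP}$, approximation schemes exist in VC-dimension one and in no higher dimension.
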